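# What Ordered Scores Can Detect: Optimality of the Adaptive L-Test under Correlated Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ $L$-statistics for high-dimensional regression keep the sizes of the marginal scores and discard their labels. We determine what can be detected from this information when the covariates are correlated. For Gaussian designs with bounded spectrum and arbitrary coefficient vectors, detectability is decided, up to logarithmic factors, by one additive index of the marginal correlations. When the index is small, every function of the ordered scores is powerless, even one tailored to the true covariance and coefficients. When it is large, the adaptive $L$-test with wild bootstrap calibration is consistent. In the sparse regime, the adaptive test therefore needs only $1+\epsilon$ times the sample size of the best ordered-score test, alternative by alternative. For stationary designs we obtain the exact minimax boundary of such tests. It exceeds the classical boundary by a factor that equals one only without correlation, and equals $(1+|\phi|)/(1-|\phi|)$ for an AR(1) design.

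## 1 Introduction

Tests for a large block of regression coefficients are often built from marginal scores. The largest score responds to sparse signals, and the sum of squares responds to dense ones (Feng et al., 2024). Zhao, Song and Ma (2026), building on Ma, Feng and Wang (2024), use the sum $L_k$ of the $k$ largest squared scores and combine bootstrap $p$-values over a dyadic grid of $k$. Knowing all the $L_k$ is the same as knowing the ordered scores. This raises two questions. Could another function of the ordered scores detect signals that the dyadic grid misses? And what does ordering cost?

For independent scores the theory is well developed. Ingster (1997) and Donoho and Jin (2004) found the sparse detection boundary, and Cai and Wu (2014) treated general sparse mixtures. Ingster, Tsybakov and Verzelen (2010) carried the boundary over to regression with independent covariates. Arias-Castro, Candès and Plan (2011) did so for designs of low coherence. Under dependence, Zhong, Chen and Xu (2013) analysed thresholded sums, and Hall and Jin (2010) showed that transforming the data can improve on ordinary higher criticism. These works give power guarantees for particular tests, or lower bounds for the full data.

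Neither kind of result answers our questions. Under correlation, the full data can be more informative than the ordered scores, so a lower bound for the former need not be sharp for the latter. The likelihood of the ordered scores is a sum of a non-product density over all permutations. Moreover, a large score comes with companions at predictable fractions of its size, and a test might hope to exploit this pattern. Han and Niles-Weed (2024) study permutation mixtures with independent components, but we know of no sharp lower bound for ordered scores under general correlation.

We show that such patterns do not help. The main step is a total variation bound for the order statistics of a correlated Gaussian vector that avoids likelihood ratios. We split off a small independent noise component, which is invariant under permutations, and then match the remaining coordinates by rank. We also prove that the adaptive $L$-test attains the resulting bound. These results need neither mixing nor sparsity, and they allow the dimension to be any power of the sample size.

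Section 2 gives the lower bound and the optimality of the adaptive procedure. Section 3 computes the cost of ordering for stationary designs. Section 4 concludes, and the proofs are in the Appendix.

## 2 Test Procedures

Consider the model
$$\mathbf Y=\mathbf X_a\beta_a+\mathbf X_b\beta_b+\varepsilon,\qquad H_0:\beta_b=0,$$
with $n$ observations, $q$ nuisance covariates and $m$ tested covariates. Let $\mathbf H_a$ be the projection onto the columns of $\mathbf X_a$, and put $r=n-q$. Write $\hat\varepsilon=(\mathbf I-\mathbf H_a)\mathbf Y$, and let $\tilde X_j$ be column $j$ of $(\mathbf I-\mathbf H_a)\mathbf X_b$. The squared scores and $L$-statistics are
$$W_j=\frac{r(\tilde X_j^\top\hat\varepsilon)^2}{\|\tilde X_j\|^2\|\hat\varepsilon\|^2},\qquad L_k=\sum_{j=1}^kW_{(j)},\qquad W_{(1)}\ge\dots\ge W_{(m)}.$$
The wild bootstrap multiplies the entries of $\hat\varepsilon$ by independent random signs and recomputes $L_k$. With $B$ replications, the $p$-values are
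$$p_k=\frac1B\sum_{l=1}^B\mathbf 1(L^*_{k,l}\ge L_k),\qquad k\in\mathcal K=\{1,10\}\cup\{\lceil2^{-i}m\rceil:1\le i\le\log_2(m/20)\}.$$

We use the following conditions.

- **(A1)** $\mathbf X_b=\mathbf X_a\Pi+\mathbf X_b^*$, where the rows of $\mathbf X_b^*$ are i.i.d. $N(0,\Sigma)$. The $\varepsilon_i/\sigma$ are i.i.d. from a fixed continuous law with mean zero, variance one and finite fourth moment. The arrays $\mathbf X_a,\mathbf X_b^*,\varepsilon$ are independent.
- **(A2)** $\Sigma$ has unit diagonal and eigenvalues in $[\tau^{-1},\tau]$ for a constant $\tau$.
- **(A3)** $m\to\infty$ and $\log m=n^{o(1)}$. The matrix $\mathbf X_a$ has rank $q$, and $\max_i(\mathbf H_a)_{ii}=O_p(n^{-\delta})$ for some $\delta>0$.
- **(A4)** $B/\log m\to\infty$ and $B\le(\log m)^\kappa$ for a constant $\kappa$.

Conditions (A1) and (A2) are the Gaussian design and eigenvalue conditions of Zhao, Song and Ma (2026). Their mixing condition and their restriction $p=o(n^2)$ are not needed. The leverage condition in (A3) serves the wild bootstrap and implies $r\sim n$.

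Define the partial $R^2$, the vector of partial correlations, and the score means by
$$R^2=\frac{\beta_b^\top\Sigma\beta_b}{\beta_b^\top\Sigma\beta_b+\sigma^2},\qquad \rho=\frac{\Sigma\beta_b}{(\beta_b^\top\Sigma\beta_b+\sigma^2)^{1/2}},\qquad\mu=\sqrt r\,\rho .$$
With $t_m=\sqrt{2\log m}$, our index is
$$\Psi(\mu)=\sum_{j=1}^mh_m(\mu_j),\qquad h_m(x)=\begin{cases}m^{-1/2}(e^{x^2/2}-1),&|x|\le t_m/2,\\ \exp\{-(t_m-|x|)_+^2/2\},&|x|>t_m/2.\end{cases}$$
Up to logarithmic factors, $h_m(x)$ is the contribution of a mean $x$ to the signal-to-noise ratio of higher criticism. For bounded means, $\Psi(\mu)\asymp\|\mu\|^2/\sqrt m$.

### 2.1 Lower bound for ordered scores

Let $\operatorname{ord}(x)$ list $|x_1|,\dots,|x_m|$ in decreasing order, and let TV denote the total variation distance between laws. The first result concerns Gaussian vectors.

**Theorem 1.** *Let $G\sim N_m(0,\Gamma)$, where $\Gamma$ has eigenvalues in $[\tau^{-1},\tau]$ and $\max_j|\Gamma_{jj}-1|\le\tau/\log m$. There is an absolute constant $A_0$ such that, for $m\ge m_0(\tau)$ and every $\mu\in\mathbb R^m$,*
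$$\mathrm{TV}\{\operatorname{ord}(G+\mu),\operatorname{ord}(G)\}\le(\log m)^{A_0}\{\Psi(\mu)^{1/8}+m^{-1}\}.$$

The bound involves neither the pattern of correlations nor the positions of the nonzero means. Its regression version also covers the bootstrap $p$-values, which need a separate argument because they reuse the design.

**Theorem 2.** *Suppose (A1)–(A4) hold, the errors are Gaussian, and $\limsup R^2<1$. There is a constant $A=A(\kappa)$ such that, if $\Psi(\mu)\le(\log m)^{-A}$, the total variation distance between the null and alternative laws tends to zero for*

*(i) the vector $(L_1,\dots,L_m)$;*

*(ii) the vector $(p_k)_{k\in\mathcal K}$.*

Thus power minus size tends to zero for every test based on the ordered scores, even if it is designed with knowledge of $\Sigma$ and $\beta_b$. The same holds for the Cauchy combination of the $p_k$ and for any other way of combining them.

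### 2.2 Adaptive procedure

We call the rule that rejects when $\min_{k\in\mathcal K}p_k=0$ the *adaptive $L$-test*. A zero $p$-value contributes $+\infty$ to the Cauchy statistic. Hence the Cauchy combination rejects whenever this rule does, provided $p$-values near one are truncated as in Fang et al. (2023).

**Theorem 3.** *Suppose (A1)–(A4) hold.*

*(i) The size of the adaptive $L$-test tends to zero.*

*(ii) There is a constant $A=A(\kappa)$ such that its power tends to one if $\Psi(\mu)\ge(\log m)^A$. Its power also tends to one if $\|\mu\|_\infty\ge(1+\epsilon)t_m$ for a fixed $\epsilon>0$.*

Together, Theorems 2 and 3 answer the first question.

**Corollary 1.** *Consider a sequence of alternatives satisfying (A1)–(A4), with Gaussian errors and $\limsup R^2<1$. Suppose some test based on $(L_1,\dots,L_m)$ has power minus size bounded away from zero. Keep $\Sigma,\beta_b,\sigma$ unchanged and increase the sample size, retaining (A3).*

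*(i) The adaptive $L$-test is consistent with $r(\log m)^{A'}$ residual degrees of freedom, for a constant $A'=A'(\kappa)$.*

*(ii) If $rR^2\le m^{1/2-\eta}$ for some $\eta\in(0,1/2)$, it is consistent with $(1+\epsilon)r$ residual degrees of freedom, for every fixed $\epsilon>0$.*

This comparison holds for each sequence of alternatives, and so is stronger than a minimax statement.

## 3 Stationary Designs

We turn to the cost of ordering. Let $\Sigma=(\sigma^*_{i-j})$ come from a fixed autocorrelation sequence with $\sum_d|d\,\sigma^*_d|<\infty$ and positive spectral density $f(\omega)=\sum_d\sigma_d^*e^{id\omega}$. Write $\Sigma_\infty$ for the corresponding matrix on $\mathbb Z$, and define
$$\chi=\sup_{\xi}\frac{\xi^\top\Sigma_\infty\xi}{\|\xi\|_0\,\|\Sigma_\infty\xi\|_\infty^2},$$
where $\xi$ ranges over nonzero, finitely supported sequences. This constant measures signal cancellation, a familiar obstacle in marginal screening (Ke, Jin and Fan, 2014).

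Let $s=m^{\theta+o(1)}$ with $0<\theta<1/2$. Consider the alternatives
$$\Theta(c)=\{\|\beta_b\|_0\le s,\ rR^2\ge2cs\log m\},$$
where $\limsup 2cs(\log m)/r<1$. For independent covariates and $s\log m=o(n)$, the detection boundary of Ingster, Tsybakov and Verzelen (2010) is
$$c^*(\theta)=\begin{cases}(1-\sqrt\theta)^2,&\theta<1/4,\\ 1/2-\theta,&\theta\ge1/4.\end{cases}$$

**Theorem 4.** *Suppose (A1)–(A4) hold with $\Sigma$ as above.*

*(i) If $c>\chi c^*(\theta)$, the adaptive $L$-test is consistent uniformly over $\Theta(c)$.*

*(ii) If $c<\chi c^*(\theta)$ and the errors are Gaussian, $\Theta(c)$ contains a sequence for which both conclusions of Theorem 2 hold.*

*(iii) We have $1\le\chi\le1/\min f$, and $\chi=1$ if and only if $\Sigma_\infty=\mathbf I$. If $\sigma_d^*=\phi^{|d|}$, then $\chi=(1+|\phi|)/(1-|\phi|)$.*

The simulations of Zhao, Song and Ma (2026) use $\phi=0.7$. For that correlation, the worst-case sample size of the best ordered-score test is $17/3$ times the requirement under independence. No change of grid or combination rule removes this factor.

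## 4 Conclusion

The adaptive $L$-test detects essentially every alternative that the ordered scores can reveal. Substantial further gains must come from the labels or from other features of the design.

Our results leave the window $(\log m)^{-A}<\Psi<(\log m)^A$ unresolved. This does not affect the sharp constants in the sparse regime, but it hides the exact cost of adaptation for dense signals. The proofs use a Gaussian design throughout, and the lower bounds also use Gaussian errors. Removing these restrictions would be of interest.

## 5 Appendix

Throughout, $m$ is large and $c_0,C$ denote positive constants. We write $U\lesssim V$ if $U\le(\log m)^{A'}V$ for an exponent $A'$ depending at most on $\kappa$; the exponent is absolute in Sections 5.1 and 5.2. A quantity is *negligible* if it is smaller than every negative power of $\log m$. Put
$$T=4t_m,\qquad M(z)=1+me^{-z^2/2}.$$
The function $h_m$ is nondecreasing in $|x|$, and it changes by a bounded factor when $x$ is multiplied by $1+O(1/\log m)$. Also,
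$$h_m(x)\ge\frac{x^2}{2\sqrt m}\quad(|x|\le2t_m),\qquad h_m(x)\le\frac{x^2e^{x^2/2}}{2\sqrt m}\quad(|x|\le t_m/2).\tag{1}$$

### 5.1 Auxiliary lemmas

The first lemma is a standard consequence of Mehler's formula.

**Lemma 1.** *Let $x_1,\dots,x_m$ be the columns of a matrix with i.i.d. centred Gaussian rows having correlation matrix $\mathbf C$. Then $\operatorname{var}\sum_jf_j(x_j)\le\|\mathbf C\|\sum_j\operatorname{var}f_j(x_j)$.*

*Proof.* Expand $f_j$ in orthonormal Hermite polynomials of the standardized column, with coefficients $c_{j\alpha}$. The variance equals $\sum_{|\alpha|\ge1}\sum_{i,j}c_{i\alpha}c_{j\alpha}\mathbf C_{ij}^{|\alpha|}$. By Schur's inequality, every Hadamard power of $\mathbf C$ has norm at most $\|\mathbf C\|$. ∎

For $Z\sim N(0,1)$, let $e(x,z)=P(|Z+x|>z)-P(|Z|>z)$. Let $\bar e(x,z)$ be the probability that exactly one of $|Z+x|$ and $|Z|$ exceeds $z$.

**Lemma 2.** *For $0\le z\le2T$,*
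$$0\le e(x,z)\lesssim M(z)^{1/2}h_m(x),\qquad\bar e(x,z)\lesssim M(z)\{h_m(x)+|x|/m\}.$$
*Let $z_x=\min\{\max(2|x|,2),t_m\}$. If $|z-z_x|\le2/t_m$, then $e(x,z)\gtrsim M(z)^{1/2}h_m(x)$.*

*Proof.* Take $x\ge0$ and put $F=\exp\{-(z-x)_+^2/2\}$. With $\varphi$ the standard normal density,
$$e(x,z)=\int_0^x\varphi(z-u)(1-e^{-2zu})\,du\lesssim(x^2\wedge1)F.$$
For $z\ge1$, the reverse inequality $\gtrsim$ follows by integrating only over the interval of length $(x\wedge1)/(4T)$ ending at $x\wedge z$.

On $[0,t_m]$, the function $z^2/4-(z-x)_+^2/2$ is maximized at $\min(2x,t_m)$. Beyond $t_m$, we have $M\asymp1$ and $F$ is nonincreasing. Substitution gives
$$(x^2\wedge1)F/M(z)^{1/2}\le Ch_m(x),$$
with equality up to constants when $|z-z_x|\le2/t_m$. This proves the claims about $e$.

A crossing requires $Z\in(z-x,z]\cup[-z-x,-z)$, so $\bar e\le2(x\wedge1)F$. For $x\ge1/T$, this is $\lesssim(x^2\wedge1)F\lesssim M(z)h_m(x)$. For $x<1/T$, it is at most $Cxe^{-z^2/2}\le CxM(z)/m$. ∎

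The next lemma bounds the cost of matching two arrays by rank. It starts from a classical formula for the quadratic transport distance on the line (see Bobkov and Ledoux, 2019).

**Lemma 3.** *Let $a,b$ be random vectors in $[0,\infty)^m$ whose entries are all at most $T$ with probability $1-O(1/m)$. Suppose each $a_j$ has density at least $c_0e^{-z^2/2}$ on $[0,T]$. Suppose also that the number of $a_j$ in any interval has variance at most $C$ times its mean. Put*
$$D(z)=\#\{j:b_j>z\}-\#\{j:a_j>z\}.$$
*If $ED(z)^2\le\epsilon M(z)$ on $[0,T]$, then*
$$E\min\{1,\|\operatorname{ord}(a)-\operatorname{ord}(b)\|\}\lesssim\epsilon^{1/4}+m^{-1}.$$

*Proof.* We may assume $\epsilon\le1$. Let $N(z,z')$ count the $a_j$ between $z$ and $z'$. For $x<y$, the number of ranks $i$ with $a_{(i)}\le x<y<b_{(i)}$ is $\{D(y)-N(x,y)\}_+$. The number with $b_{(i)}\le x<y<a_{(i)}$ is $\{-D(x)-N(x,y)\}_+$.

The area of the set of pairs $x<y$ lying between $a_{(i)}$ and $b_{(i)}$ is $(a_{(i)}-b_{(i)})^2/2$. Hence, when all entries are at most $T$,
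$$\|\operatorname{ord}(a)-\operatorname{ord}(b)\|^2\le2\int_0^TJ(z)\,dz,\qquad J(z)=\int_0^T\{|D(z)|-N(z,z')\}_+\,dz'.$$

For $z\ge t_m$, we have $EJ(z)\le T(2\epsilon)^{1/2}$.

For $z<t_m$, consider the part of the interval between $z$ and $z'$ that lies within $1/T$ of $z$. It has length at least $|z-z'|/T^2$. So $EN(z,z')\ge2\lambda|z-z'|$ for some $\lambda=\lambda(z)\gtrsim M(z)$. By Chebyshev's inequality,
$$P\{N(z,z')<\lambda|z-z'|\}\le C/(\lambda|z-z'|).$$
The integrand of $J(z)$ is at most
$$|D(z)|\,\mathbf 1\{|D(z)|>\lambda|z-z'|\}+|D(z)|\,\mathbf 1\{N(z,z')<\lambda|z-z'|\}.$$
Integrate the first term directly and apply Cauchy–Schwarz to the second. This gives
$$EJ(z)\le2ED(z)^2/\lambda+C\{T\,ED(z)^2/\lambda\}^{1/2}\lesssim\epsilon^{1/2}.$$
Integration over $z$ and Jensen's inequality complete the proof. ∎

### 5.2 Proof of Theorem 1

Write $\Psi=\Psi(\mu)$. We may assume $\Psi<1$, so that $\|\mu\|_\infty<t_m$. We first show that
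$$E\min\{1,\|\operatorname{ord}(G+\mu)-\operatorname{ord}(G)\|\}\lesssim\Psi^{1/8}+m^{-1}.\tag{2}$$
Take $a_j=|G_j|$ and $b_j=|G_j+\mu_j|$. Standardizing $G_j$ changes $M(z)$ and $h_m(\mu_j)$ by bounded factors. Lemmas 1 and 2 therefore give, for $z\le T$,
$$|ED(z)|\lesssim M(z)^{1/2}\Psi,\qquad\operatorname{var}D(z)\lesssim M(z)(\Psi+\|\mu\|_1/m).$$
By (1), $\|\mu\|_1/m\le\|\mu\|/\sqrt m\le\sqrt{2\Psi}$. Thus $ED(z)^2\lesssim M(z)\Psi^{1/2}$. The other hypotheses of Lemma 3 follow from Lemma 1 and Gaussian tail bounds, and (2) follows.

Now put $\nu^2=1/\log m$ and write $G=G'+\nu g$, where $G'\sim N(0,\Gamma-\nu^2\mathbf I)$ and $g\sim N(0,\mathbf I)$ are independent. The law of $g$ is invariant under permutations and sign changes. So for fixed $x$, the law of $\operatorname{ord}(x+\nu g)$ depends only on $\operatorname{ord}(x)$. It follows that
$$\mathrm{TV}\{\operatorname{ord}(x+\nu g),\operatorname{ord}(x'+\nu g)\}\le\min\{1,\|\operatorname{ord}(x)-\operatorname{ord}(x')\|/\nu\}.$$
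Take $x=G'+\mu$ and $x'=G'$, average over $G'$, and apply (2) to $G'$. ∎

### 5.3 Reduction and bootstrap lemmas

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf X_a$. Put $X=Q^\top\mathbf X_b$, $y=Q^\top\mathbf Y$ and $\beta=\beta_b$. Then $X$ has $r$ i.i.d. $N(0,\Sigma)$ rows, and $y=X\beta+Q^\top\varepsilon$. Rescale so that $\beta^\top\Sigma\beta+\sigma^2=1$. Then $\rho=\Sigma\beta$ and $\|\rho\|^2\le\tau R^2$.

For a unit vector $v$, define
$$S_j(X,v)=\sqrt r\,|x_j^\top v|/\|x_j\|,$$
and let $L_k(X,v)$ be the sum of the $k$ largest $S_j(X,v)^2$. The observed statistic uses $v_0=y/\|y\|$. Replication $l$ uses the unit vector $v_l$ proportional to $Q^\top(\zeta^{(l)}\circ w)$, where $w=Qv_0$ and $\zeta^{(l)}$ is the vector of signs.

A *null design* $X^0$ is a matrix with the law of $X$ that is independent of $v_0,\dots,v_B$. For fixed $v$, the law of $S(X^0,v)$ does not depend on $v$. Each coordinate has second moment one and density proportional to $(1-z^2/r)^{(r-3)/2}$. On $[0,2T]$, this density is of order $e^{-z^2/2}$ and the tail probability is $O(e^{-z^2/2})$. We write $\eta_m=\sqrt{(\log m)/r}$, which is negligible.

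**Lemma 4.** *For some $\delta'>0$, $\max_{l\ne l'}|v_l^\top v_{l'}|=O_p(n^{-\delta'})$. If $\beta\ne0$ and $u=X\beta/R$, then*
$$u^\top v_0=\sqrt rR+O_p(1),\qquad\max_{l\ge1}|u^\top v_l|=O_p(\sqrt{\log B}).$$

*Proof.* Variance calculations give $\|y\|^2=r+O_p(\sqrt r)$ and $u^\top y=rR+O_p(\sqrt r)$. These yield the expansion of $u^\top v_0$.

The coordinates of $Qy$ and $Qu$ have bounded fourth moments. Hence $\sum_iw_i^4=O_p(1/n)$ and $\sum_iw_i^2(Qu)_i^2=O_p(1)$. Given the data, $\|\mathbf H_a(\zeta^{(l)}\circ w)\|^2$ has mean at most $\max_i(\mathbf H_a)_{ii}$, so its maximum over $l$ is $O_p(Bn^{-\delta})$. The remaining claims follow from Hoeffding's inequality for $\sum_i\zeta_i^{(l)}\zeta_i^{(l')}w_i^2$ and $\sum_i\zeta_i^{(l)}w_i(Qu)_i$, with $\zeta^{(0)}=\mathbf 1$. ∎

The next lemma excludes near ties. It uses the standard Gaussian divergence identities (Nualart, 2006, Section 1.3).

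**Lemma 5.** *Let $X^0$ be a null design. There is a constant $a=a(\kappa)$ for which the following holds with probability tending to one. The $p$-values computed from $X^0$ are unchanged if each vector $\operatorname{ord}S(X^0,v_l)$, $0\le l\le B$, is moved by at most $(\log m)^{-a}$ in Euclidean norm.*

*Proof.* Fix $k\in\mathcal K$ and unit vectors $v,v'$ with $|v^\top v'|\le1/2$. Let $\Delta=L_k(X^0,v)-L_k(X^0,v')$, and let $\epsilon$ be a fixed negative power of $\log m$. We claim that
$$P(|\Delta|<\epsilon\sqrt k)\lesssim\epsilon^{1/2}.\tag{3}$$

Write $v=\alpha v''+\alpha'v'$, where $v''$ is a unit vector orthogonal to $v'$ and $\alpha\ge1/2$. Let $g_j,Z_j,Z_j'$ be the inner products of $x_j^0$ with $v'',v,v'$. Choose $t\in[0,t_m]$ so that
$$\pi:=mP(|Z_1|>t)=\min(m,k\epsilon^{-1/2}).$$
Put $\psi_j=\operatorname{sgn}(Z_j)(|Z_j|-t)_+$ and $\mathcal D=\sum_j\psi_j\,\partial/\partial g_j$, holding the components orthogonal to $v''$ fixed.

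If $I$ is the top-$k$ set for $v$, differentiation gives $\mathcal D\Delta=U+V$, where
$$U=\sum_{j\in I}\frac{2\alpha rZ_j\psi_j}{\|x_j^0\|^2}\ge0,\qquad|V|\le\sum_j\frac{2r|\psi_jg_j|(Z_j^2+Z_j'^2)}{\|x_j^0\|^4}.$$
The quantity $\|x_j^0\|^2$ dominates a chi-square variable with $r-2$ degrees of freedom that is independent of $(g_j,Z_j,Z'_j)$. Hence $E|V|\lesssim\pi/r$.

The number of $|Z_j|$ above $t+2/t_m$ has mean at least $\max(c_0\pi,1.5k)$. By Lemma 1, it is at least $k$ with probability $1-O(\epsilon^{1/2})$. Also, $\|x_j^0\|^2=r\{1+O(\eta_m)\}$ for all $j$ with probability $1-O(1/m)$. On these two events, every $j\in I$ has $|Z_j|\ge t+1/t_m$, and so $U\gtrsim k$.

Let $F$ be $\Delta$ truncated to $[-\epsilon\sqrt k,\epsilon\sqrt k]$. Gaussian integration by parts gives $E\mathcal DF=E(F\Xi)$, where $\Xi=\psi^\top\Sigma^{-1}g-\sum_j\partial\psi_j/\partial g_j$ satisfies
$$E\Xi^2=E\psi^\top\Sigma^{-1}\psi+\sum_jE(\partial\psi_j/\partial g_j)^2\le C\pi.$$
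Therefore
$$E\{U\mathbf 1(|\Delta|<\epsilon\sqrt k)\}\lesssim\epsilon\sqrt{k\pi}+\pi/r\le k(\epsilon^{3/4}+\epsilon^{-1/2}/r).$$
This proves (3).

Take $\epsilon=(\log m)^{1-a}$ with $a$ large. By Lemma 4 and a union bound, with probability tending to one every bootstrap statistic differs from the observed one by at least $\epsilon\sqrt k$, for all $k\in\mathcal K$. Moving an ordered vector by $(\log m)^{-a}$ changes $\sqrt{L_k}$ by at most that amount. Since $\sqrt{L_k}\le T\sqrt k$ with probability tending to one, it changes $L_k$ by $o(\epsilon\sqrt k)$. No comparison is affected. ∎

### 5.4 Proof of Theorem 2

With Gaussian errors, $y\sim N(0,\mathbf I_r)$ and $X=X^\circ+y\rho^\top$. Here $X^\circ$ is independent of $y$, and its rows have covariance $\Sigma^\circ=\Sigma-\rho\rho^\top\succeq(1-R^2)\Sigma$. Let $y'$ be an independent copy of $y$, and put $X^0=X^\circ+y'\rho^\top$. Then $(X^0,y)$ has the null law. Since $\Psi<1$, we have $\|\rho\|_\infty\le t_m/\sqrt r$.

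Fix $v=v_l$ and put $P_v=\mathbf I-vv^\top$. Define $U_j=\sqrt r\,x_j^\top v/\|P_vx_j\|$, and define $U^0_j$ in the same way from $X^0$. Then $S_j=|U_j|(1+U_j^2/r)^{-1/2}$, an increasing 1-Lipschitz function of $|U_j|$. Moreover,
$$U=\Lambda\{G+(y^\top v)\rho\},\qquad U^0=\Lambda_0\{G+(y'^\top v)\rho\},\qquad G=X^{\circ\top}v,$$
where $\Lambda$ and $\Lambda_0$ are diagonal with entries $\sqrt r/\|P_vx_j\|$ and $\sqrt r/\|P_vx_j^0\|$.

Condition on $\mathbf X_a,y,y'$, the signs and $P_vX^\circ$. This fixes $\Lambda$ and $\Lambda_0$, and leaves $G\sim N(0,\Sigma^\circ)$. We have
$$\|P_vx_j\|^2-\|P_vx_j^0\|^2=2\rho_j(y-y')^\top P_vx_j^\circ+\rho_j^2(\|P_vy\|^2-\|P_vy'\|^2).$$
Gaussian and chi-square tail bounds show that, with probability $1-O(1/m)$, for all $j$,
$$\Lambda_{jj},\Lambda_{0,jj}=1+O(\eta_m),\qquad|\Lambda_{jj}-\Lambda_{0,jj}|\le C\eta_m|\rho_j|,\qquad\|y\|,\|y'\|\le\sqrt r(1+C\eta_m).$$
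On this event, the conditional means of $U$ and $U^0$ have index at most $C\Psi$. Also $\|\Lambda-\Lambda_0\|_F\le C\eta_m$.

(i) Take $v=v_0$. Theorem 1 compares $\operatorname{ord}(U)$ with $\operatorname{ord}(\Lambda G)$, and $\operatorname{ord}(U^0)$ with $\operatorname{ord}(\Lambda_0G)$. The Gaussian Kullback–Leibler formula and Pinsker's inequality give $\mathrm{TV}(\Lambda G,\Lambda_0G)\le C\eta_m$. The total distance is therefore $\lesssim\Psi^{1/8}+\eta_m+m^{-1}$, which tends to zero for large $A$.

(ii) Use (2) in place of Theorem 1, together with $\|(\Lambda-\Lambda_0)G\|\le C\eta_m\|G\|_\infty$. For every $l$, this gives
$$E\min\{1,\|\operatorname{ord}S(X,v_l)-\operatorname{ord}S(X^0,v_l)\|\}\lesssim\Psi^{1/8}+\eta_m+m^{-1}.$$
For large $A$, Markov's inequality and Lemma 5 show that $X$ and $X^0$ give identical $p$-values with probability tending to one. ∎

### 5.5 Proof of Theorem 3

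**(i)** Under $H_0$, $X$ is a null design. By Lemma 4, with probability tending to one we can orthonormalize $v_0,\dots,v_B$ to $v_0',\dots,v_B'$ with $\max_l\|v_l-v_l'\|\le n^{-\delta''}$, for some $\delta''>0$. Condition on these vectors.

The variables $S_j(X,v_l)$ and $S_j(X,v_l')$ have the same law. They differ by at most $Ct_mn^{-\delta''}$ except with probability $O(m^{-2})$. So the probability that they lie on opposite sides of $z\le T$ is $\lesssim n^{-\delta''}e^{-z^2/2}+m^{-2}$. By Lemma 1, Lemma 3 applies with negligible $\epsilon$. By Lemma 5, we may therefore replace every $v_l$ by $v_l'$.

Rotation invariance makes $L_k(X,v_0'),\dots,L_k(X,v'_B)$ exchangeable. Hence the size is at most $|\mathcal K|/(B+1)+o(1)$, which tends to zero.

**(ii)** Put $\gamma=\rho/R$, so that $\|\gamma\|^2\le\tau$. The matrix $X^\perp=X-u\gamma^\top$ is independent of $u$ and of all the $v_l$. For an independent copy $u'$ of $u$, the matrix $X^0=X^\perp+u'\gamma^\top$ is a null design.

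With probability tending to one, all columns of $X$ and $X^0$ have squared norm $r\{1+O(\eta_m)\}$, and
$$\big|\|x_j\|^2-\|x_j^0\|^2\big|\le Cr\eta_m|\gamma_j|,\qquad\max_{j,l}|x_j^{0\top}v_l|\le(1+o(1))t_m.$$
Since $X-X^0=(u-u')\gamma^\top$, Lemma 4 gives
$$\max_{l\ge1}\|S(X,v_l)-S(X^0,v_l)\|=O_p(\sqrt{\log B}),\qquad X^\top v_0=X^{0\top}v_0+\mu+O_p(1)\gamma.\tag{4}$$
In particular, all bootstrap scores are at most $(1+o_p(1))t_m$. If $\|\mu\|_\infty\ge(1+\epsilon)t_m$, the observed score at the largest mean exceeds this bound, so $p_1=0$ with probability tending to one.

It remains to treat $\|\mu\|_\infty\le2t_m$ and $\Psi\ge(\log m)^A$. Let $\tilde X=X^0+v_0\mu^\top$. Then $\big|\|\tilde x_j\|^2-\|x_j^0\|^2\big|\le Ct_m|\mu_j|\le Cr\eta_m|\gamma_j|$, so
$$\|S(X,v_0)-S(\tilde X,v_0)\|=O_p(1).\tag{5}$$

All these scores are at most $T$ with probability tending to one. On that event,
$$L_k=\int_0^T2z\min\{k,N(z)\}\,dz,$$
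where $N(z)$ counts the scores above $z$. Let $\nu(z)$ and $\tilde\nu(z)$ be the expected counts for $(X^0,v_l)$ and $(\tilde X,v_0)$. Let $I_k$ and $\tilde I_k$ be the integral with $N$ replaced by $\nu$ and $\tilde\nu$.

Lemma 1, applied given the directions, yields $\operatorname{var}N\le\tau EN$ in both cases. Treating $EN\le2k$ and $EN>2k$ separately, we obtain
$$E|\min(k,N)-\min(k,EN)|\le C\sqrt k.$$
Combine this with (4), (5) and Markov's inequality. There is a constant $A_1=A_1(\kappa)>0$ such that, for any deterministic $k$, with probability tending to one,
$$\max_{l\ge1}L_k(X,v_l)\le I_k+\sqrt k(\log m)^{A_1},\qquad L_k(X,v_0)\ge\tilde I_k-\sqrt k(\log m)^{A_1}.\tag{6}$$

We now choose $k$. If $V$ is chi-square with $r-1$ degrees of freedom, then
$$\tilde\nu(z)-\nu(z)=\sum_jE\,e\big(\mu_j,\ z\sqrt{V/(r-z^2)}\big)\ge0.$$
The second argument of $e$ is within $1/t_m$ of $z$ with probability at least $1/2$.

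Cover $[2,t_m]$ by at most $t_m^2$ subintervals of length $1/t_m$. For one of them, say $J$, the coordinates with $z_{\mu_j}\in J$ contribute at least $\Psi/t_m^2$ to $\Psi$. Let $M_J=\max_JM$ and $K=(\log m)^{2A_1+2}$. If $A$ is large enough, Lemma 2 gives
$$\tilde\nu(z)-\nu(z)\ge K\sqrt{M_J}\qquad(z\in J).$$
Also $\nu\le\min(CM_J,m/4)$ on $J$. Thus $k_0=\max_J\nu+K\sqrt{M_J}$ lies in $[40,m/2]$, and some $k\in\mathcal K$ lies in $[k_0,3k_0]$. For this $k$, we have $k\le CKM_J$ and
$$\tilde I_k-I_k\ge K\sqrt{M_J}/t_m\ge c_0\sqrt{Kk}/t_m>2\sqrt k(\log m)^{A_1}.$$
By (6), $p_k=0$ with probability tending to one. ∎

### 5.6 Proof of Corollary 1

Let $A$ serve for both Theorems 2 and 3. Theorem 2 implies that $\Psi(\mu)>(\log m)^{-A}$ eventually. Multiplying $r$ by $\lambda^2$ multiplies $\mu$ by $\lambda$.

(i) Take $\lambda=(\log m)^{A+1}$. If $\|\lambda\mu\|_\infty\ge2t_m$, Theorem 3 applies. Otherwise $\|\mu\|_\infty\le1$, and (1) gives $\Psi(\lambda\mu)\ge\lambda^2\Psi(\mu)/2\ge(\log m)^A$.

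(ii) Fix $\lambda>1$. If $\|\mu\|_\infty\ge t_m/\sqrt\lambda$, Theorem 3 applies to $\lambda\mu$, so assume the contrary. We have $\|\mu\|^2\le\tau m^{1/2-\eta}$. By (1), the coordinates with $|\mu_j|\le t_m\sqrt{\eta/2}$ contribute $O(m^{-\eta/2})$ to $\Psi(\mu)$. The others therefore contribute at least $(\log m)^{-A}/2$.

On $[\sqrt{\eta/2},1]$, the function $\log h_m(xt_m)/\log m$ converges uniformly to a continuous, strictly increasing limit. So $h_m(\lambda\mu_j)\ge h_m(\sqrt\lambda\mu_j)\ge m^{c_0}h_m(\mu_j)$ for those other coordinates. Hence $\Psi(\lambda\mu)\ge m^{c_0/2}$, and Theorem 3 applies. ∎

### 5.7 Proof of Theorem 4

For $0<c'<1$, direct substitution gives
$$s\,h_m(\sqrt{c'}\,t_m)=m^{g(c')+o(1)},\qquad g(c')=\begin{cases}\theta+c'-1/2,&c'\le1/4,\\ \theta-(1-\sqrt{c'})^2,&c'>1/4.\end{cases}\tag{7}$$
The exponent $g(c')$ has the sign of $c'-c^*(\theta)$.

We use a localization argument of the kind found in Sjöstrand (1995). For a taper $\psi:\mathbb Z\to[0,1]$ with Lipschitz constant $1/\ell$,
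$$\{\Sigma_\infty(\psi\circ\xi)\}_j-\psi_j(\Sigma_\infty\xi)_j=\sum_d\sigma_d^*(\psi_{j+d}-\psi_j)\xi_{j+d}=O(\|\xi\|_\infty/\ell).\tag{8}$$

**(i)** By Theorem 3, we may assume $\|\mu\|_\infty\le2t_m$. Let $\xi=\Sigma^{-1}\mu/t_m$, extended by zero outside $\{1,\dots,m\}$. This vector is proportional to $\beta_b$, and $\xi^\top\Sigma\xi=rR^2/t_m^2\ge cs$.

First let $\psi$ be a tent of half-width $\ell$ centred at a largest coordinate of $|\xi|$. The middle expression in (8) has Euclidean norm at most $C\|\xi\|_\infty/\sqrt\ell$. Hence
$$\|\xi\|_\infty\le\tau\|\Sigma(\psi\circ\xi)\|\le C\sqrt\ell+C\|\xi\|_\infty/\sqrt\ell.$$
A large fixed $\ell$ gives $\|\xi\|_\infty\le C$.

Choose $c'\in(c^*(\theta),\min\{1,c/\chi\})$, and let $N$ count the coordinates with $|\mu_j|>\sqrt{c'}t_m$. Let $V$ consist of these coordinates and all integers outside $\{1,\dots,m\}$. Now take $\psi_j=\min\{1,\operatorname{dist}(j,V)/\ell\}$.

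By (8), $\|\Sigma_\infty(\psi\circ\xi)\|_\infty\le\sqrt{c'}+C/\ell$. The vectors $\xi$ and $\psi\circ\xi$ differ in at most $2\ell(N+1)$ places. The triangle inequality for the $\Sigma$-norm and the definition of $\chi$ give
$$\sqrt{cs}\le\sqrt{\chi s}\,(\sqrt{c'}+C/\ell)+C\sqrt{\ell(N+1)}.$$
For a large fixed $\ell$, this forces $N\ge c_0s$. By (7), $\Psi$ grows polynomially in $m$, and Theorem 3 applies. The argument covers every sequence in $\Theta(c)$, which gives uniformity.

**(ii)** Choose a finitely supported $\xi$ whose ratio in the definition of $\chi$ exceeds $c/c^*(\theta)$. Let $\beta_b$ be the sum of $\lfloor s/\|\xi\|_0\rfloor$ translates of $\xi$, spaced $\lfloor\sqrt m\rfloor$ apart. These fit because $\theta<1/2$. Choose $\sigma$ so that $rR^2=2cs\log m$.

By summability of the correlations,
$$\|\Sigma\beta_b\|_\infty\le\|\Sigma_\infty\xi\|_\infty+o(1),\qquad\beta_b^\top\Sigma\beta_b\sim s\,\xi^\top\Sigma_\infty\xi/\|\xi\|_0.$$
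Thus $\|\mu\|_\infty\le\sqrt{c'}t_m$ eventually, for some $c'<c^*(\theta)$. By (1) and monotonicity,
$$\Psi\le\|\mu\|^2h_m(\sqrt{c'}t_m)\lesssim s\,h_m(\sqrt{c'}t_m).$$
This is polynomially small by (7), and Theorem 2 applies.

**(iii)** A single nonzero coordinate gives $\chi\ge1$. The bound $\chi\le1/\min f$ follows from
$$\xi^\top\Sigma_\infty\xi\le\|\xi\|\,\|\xi\|_0^{1/2}\|\Sigma_\infty\xi\|_\infty,\qquad\|\xi\|^2\le\xi^\top\Sigma_\infty\xi/\min f.$$
In particular, $\chi=1$ when $\Sigma_\infty=\mathbf I$.

For $d\ge1$ and $\zeta=\pm1$, let $\xi_{ld}=\zeta^l$ for $l\in\mathbb Z$, with $\xi_j=0$ elsewhere. Then
$$(\Sigma_\infty\xi)_j=\frac1d\sum_{\omega\in[0,2\pi):\,e^{id\omega}=\zeta}f(\omega)e^{ij\omega}.$$
Its modulus is at most $F_{d,\zeta}:=\sum_l\zeta^l\sigma_{ld}^*$, and it equals $F_{d,\zeta}\xi_j$ on $d\mathbb Z$. Taper $\xi$ with a plateau of length $\ell^2$ and ramps of length $\ell$, and let $\ell\to\infty$. By (8),
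$$\chi\ge1/F_{d,\zeta}.$$
For an AR(1) design, $\min_\zeta F_{1,\zeta}=\min f=(1-|\phi|)/(1+|\phi|)$, so the two bounds coincide.

Finally, suppose $\chi=1$, so that every $F_{d,\zeta}\ge1$. Put $G_d=F_{d,1}-1=2\sum_{l\ge1}\sigma^*_{ld}$. Since $F_{d,-1}-1=2G_{2d}-G_d$, we have
$$0\le G_d\le2^iG_{2^id}\qquad(i\ge1).$$
The right side tends to zero because $\sum_jj|\sigma_j^*|<\infty$. Thus $G_d=0$ for every $d$. Möbius inversion, justified by the same summability, gives $\sigma_d^*=0$ for all $d\ge1$. ∎
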